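# Understanding Scaling Laws via Multiscale Compression: The Sharp Redundancy of the Syntax-Knowledge Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-law scaling of language models is often attributed to the power-law frequencies of facts. Pan, Wang, Liao and Li formalized this explanation in the Syntax-Knowledge model, where knowledge is a Pitman–Yor mixture with discount $\alpha$ and $d$-dimensional components. They bounded the optimal Bayesian redundancy per sentence by $\widetilde O(N^{\alpha-1})$, where $N$ is the corpus size. We show that, under the same assumptions, the optimal bound has the strictly smaller order $N^{\gamma-1}$, where
$$\frac1\gamma=\frac1\alpha+\frac2d .$$
More precisely, we determine the worst-case redundancy for all sample sizes, dimensions and regularity constants, up to a factor that depends only on the two Pitman–Yor parameters. No logarithmic factor is lost. The upper bound comes from a multiscale code in which rare knowledge clusters share descriptions with nearby clusters. The lower bound comes from clusters that reveal their parameters precisely but only occasionally. As a consequence, we obtain a sharp joint scaling law in data size and model capacity.

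## 1 Introduction

The loss of a large language model decreases roughly as a power of its data size and of its parameter count (Kaplan et al., 2020; Hoffmann et al., 2022). Since prediction under logarithmic loss is equivalent to compression, one can study such laws by specifying a source of text and asking how well any code can compress it.

Pan et al. (2025) carried out this program for their *Syntax-Knowledge model*. A sentence expresses a knowledge element, drawn from a Pitman–Yor mixture, through one of $n_s$ parametric syntax models. Their main result (Theorem 5.2 there) assumes that the KL divergence between two components is at most a constant times their squared parameter distance. It bounds the optimal Bayesian redundancy per sentence by
$$\widetilde O\Big(\frac{d_{\rm knw}}{N^{1-\alpha}}+\frac{n_s d_{\rm syn}}{N}\Big).\tag{1}$$
The first term charges for one parameter vector for each of the roughly $N^\alpha$ clusters that occur in the corpus. Their paper proves a lower bound of order $N^{\alpha-1}$ only for a different model, in which the clusters have disjoint supports.

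We show that the exponent in (1) can be improved for every dimension and every $\alpha\in(0,1)$. Many clusters in a bounded parameter space must lie close together, and the regularity assumption lets a code replace a rare cluster by a neighbor at small cost. Our contributions are as follows.

1. **Data Scaling Law.** Theorem 4.1 gives matching upper and lower bounds on the worst-case Bayesian redundancy. For fixed model parameters and large $N$, it replaces (1) by
$$O\Big(\frac{d_{\rm knw}^{1-\gamma}L_{\rm knw}^{\gamma}}{N^{1-\gamma}}+\frac{n_sd_{\rm syn}\log N}{N}\Big),\qquad \gamma=\frac{\alpha\, d_{\rm knw}}{d_{\rm knw}+2\alpha}<\alpha,$$
where $L_{\rm knw}$ is the regularity constant. The theorem is uniform in the dimension, so it also covers dimensions that grow with $N$.

2. **A Universal Code for Knowledge.** The upper bound is attained by a code that knows neither the Pitman–Yor parameters nor the base measure. Its guarantee holds for every individual mixing measure whose weights satisfy a Zipf bound (Theorem 4.3).

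3. **Model Scaling Law.** Theorem 4.4 determines the worst-case test redundancy of the best learner with $N$ samples and capacity $C$. For fixed model parameters it has order $N^{-(1-\gamma)}+C^{-(1/\alpha-1)-2/d_{\rm knw}}$.

All proofs are in Appendix A.

## 2 Background

Logarithms are natural unless a base is shown. We write $D$ for KL divergence, $H$ for entropy and $\mathbb I$ for mutual information. The closed Euclidean unit ball of $\mathbb R^d$ is $\mathbb B_d$.

**Compression and Redundancy.** A code for $N$ symbols is identified with a probability distribution $Q$ on sequences of length $N$. Its *redundancy* for an i.i.d. source $P$ is $D(P^N\|Q)$. This is the expected logarithmic loss of $Q$ in excess of that of the true source.

**Bayesian Redundancy.** If the source $P_\phi$ has a random parameter $\phi$, then
$$\inf_Q\ \mathbb E\,D(P_\phi^N\|Q)=\mathbb I(X_{1:N};\phi),\tag{2}$$
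and the infimum is attained by the mixture $\mathbb E P_\phi^N$ (Cover and Thomas, 2006, Chapter 13). The same statement holds conditionally on side information.

**Constants.** We fix $0<\alpha<1$ and $\beta>-\alpha$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend *only on $\alpha$ and $\beta$*.

## 3 The Hierarchical Data Generation Model

We recall the model of Pan et al. (2025, Section 4 and Appendix C). We abbreviate their $d_{\rm knw}$, $L_{\rm knw}$ and $\phi_{\rm knw}$ to $d$, $L$ and $G$.

**Knowledge Model.** Let $\{P_\theta:\theta\in\mathbb B_d\}$ be distributions on a finite or countable set $\mathbb K$, and let $\pi_{\rm knw}$ be a probability measure on $\mathbb B_d$. Draw
$$G=\sum_{i\ge1}p_i\delta_{\phi_i}\sim\mathsf{PYP}(\alpha,\beta,\pi_{\rm knw}).$$
We list the weights in decreasing order. The atoms $\phi_i$ are i.i.d. from $\pi_{\rm knw}$ and independent of the weights. Given $G$, the knowledge elements $\kappa_1,\kappa_2,\dots$ are i.i.d. from $P_G=\sum_ip_iP_{\phi_i}$.

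**Syntax Model.** A fixed map gives each element of $\mathbb K$ a *type* in $\{1,\dots,n_s\}$. Independently of $G$, each type receives an i.i.d. parameter from a prior $\pi_{\rm syn}$ on $\mathbb B_{d_{\rm syn}}$. These parameters form $\phi_{\rm syn}$. The syntactic element $\xi_t$ is drawn from a discrete distribution $P^{\rm syn}_\theta$, where $\theta$ is the parameter of the type of $\kappa_t$. The sentence $X_t$ is a one-to-one function of $(\kappa_t,\xi_t)$. Sentences are i.i.d. given $\phi_{\rm data}=(G,\phi_{\rm syn})$.

**Assumption 3.1** (Assumption 5.1 of Pan et al.). For all $\theta,\theta'$ in the respective parameter balls,
$$D(P_\theta\|P_{\theta'})\le L\|\theta-\theta'\|^2,\qquad D(P^{\rm syn}_\theta\|P^{\rm syn}_{\theta'})\le L_{\rm syn}\|\theta-\theta'\|^2 .$$

Given the dimensions, $n_s$ and $L,L_{\rm syn}>0$, an *admissible model* is any choice of alphabets, families, type map, $\pi_{\rm knw}$ and $\pi_{\rm syn}$ that satisfies this assumption.

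## 4 Sharp Scaling Laws

### 4.1 Data Scaling Law (under the Bayesian framework)

Put $\lambda=L/d$ and $\gamma=\alpha d/(d+2\alpha)$. For real $N\ge1$ define
$$\Psi(N)=\begin{cases}\lambda N, & \lambda N\le1,\\[2pt] (\lambda N)^\gamma, & 1\le(\lambda N)^\gamma\le N^\alpha,\\[2pt] N^\alpha\log\big(e(\lambda N)^\gamma/N^\alpha\big), & (\lambda N)^\gamma\ge N^\alpha .\end{cases}$$
For fixed $d$ and $L$, the middle case applies to all large $N$. If $L\le d$, it applies as soon as $N\ge d/L$.

**Theorem 4.1.** *Let $N,d,d_{\rm syn},n_s$ be positive integers, let $L,L_{\rm syn}>0$, and put $\bar n=\min\{N,n_s\}$. Then*
$$\sup_{\text{admissible models}}\mathbb I(X_{1:N};\phi_{\rm data})\ \asymp\ d\,\Psi(N)+\bar n\,d_{\rm syn}\log\Big(1+\frac{L_{\rm syn}N}{\bar n\,d_{\rm syn}}\Big).$$
*The lower bound is attained with uniform $\pi_{\rm knw}$ and $\pi_{\rm syn}$, finite alphabets, and $\log|\mathbb K|\lesssim d\log(1+d+LN)+\log\bar n$.*

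Since $\Psi(N)\le N^\alpha\log(e+e\lambda)$, the theorem implies (1). Its upper bound does not involve $|\mathbb K|$, whereas (1) hides a factor $\log|\mathbb K|$. The hard models also respect the convention of Pan et al. that $\log|\mathbb K|$ grows more slowly than any power of $N$.

Some dependence of a finite alphabet on $N$ is necessary for a polynomial lower bound. Indeed, symbol counts are sufficient statistics, so the knowledge redundancy is at most $|\mathbb K|\log(N+1)$. On a countable alphabet, a single model attains the exponent at all large sample sizes.

**Corollary 4.2.** *Fix all parameters other than $N$. As $N\to\infty$, every admissible model satisfies*
$$\frac1N\,\mathbb I(X_{1:N};\phi_{\rm data})=O\Big(\frac{d^{1-\gamma}L^\gamma}{N^{1-\gamma}}+\frac{n_sd_{\rm syn}\log N}{N}\Big).$$
*There is one admissible model, with countable $\mathbb K$, for which the left side is $\Omega(N^{\gamma-1}/\log N)$.*

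The following heuristic explains the exponent for fixed $d$ and $L$. Suppose a code describes the $m$ most frequent clusters accurately. The other clusters have total mass about $m^{1-1/\alpha}$. Paying a constant loss on this mass gives redundancy $m+Nm^{1-1/\alpha}$, whose minimum is of order $N^\alpha$.

With a comparable budget, the code can also round all the other clusters to a grid of $m$ points. Each cluster then moves by about $m^{-1/d}$, and the redundancy becomes
$$m+N\,m^{1-1/\alpha}\,m^{-2/d}.$$
The minimum is now of order $N^\gamma$. Our proof rounds positions and weights at all scales simultaneously, which avoids logarithmic losses.

The gain in the exponent, $\alpha-\gamma=2\alpha^2/(d+2\alpha)$, is small in high dimension. There the uniformity of Theorem 4.1 is what matters. If $d\ge\log N$ and $d/N\le L\le d$, the worst-case knowledge redundancy per sentence is $\asymp d^{1-\alpha}L^\alpha N^{\alpha-1}$. In this range the theorem confirms the power of $N$ in (1), removes the logarithms, and replaces the factor $d$ by $d^{1-\alpha}L^\alpha$.

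The upper bound does not need the prior.

**Theorem 4.3.** *Fix $N$ and a knowledge family satisfying Assumption 3.1. There is a code $Q$, depending only on the family, $L$ and $N$, with the following property. For every $\alpha\in(0,1)$, every $A\ge1$, and every probability measure $G=\sum_ip_i\delta_{\phi_i}$ on $\mathbb B_d$ with $p_i\le Ai^{-1/\alpha}$,*
$$D(P_G^N\|Q)\le c_\alpha A^\alpha\,d\,\Psi(N),$$
*where $c_\alpha$ depends only on $\alpha$.*

### 4.2 Model Scaling Law

As Pan et al. do in their treatment of model size, we now omit syntax and measure capacity by mutual information. A *learner* maps $\kappa_{1:N}$, possibly at random, to a distribution $\widehat P$ on $\mathbb K$. It has capacity at most $C$ if $\mathbb I(G;\widehat P)\le C$. Define
$$\mathsf{Red}(N,C)=\sup_{\text{admissible models}}\ \inf_{\text{learners of capacity}\le C}\ \mathbb E\,D(P_G\|\widehat P).$$

**Theorem 4.4.** *Let $C\ge d\Psi(1)$, let $N_C\ge1$ be the unique solution of $d\Psi(N_C)=C$, and put $n=\min\{N,N_C\}$. Then*
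$$\mathsf{Red}(N,C)\asymp d\,\Psi(n)/n .$$
*In particular, when $N$ and $N_C$ lie in the middle case of $\Psi$ (for example, when $L\le d\le\min\{LN,C\}$),*
$$\mathsf{Red}(N,C)\asymp L\Big(\frac{LN}{d}\Big)^{-(1-\gamma)}+L\Big(\frac Cd\Big)^{-(1/\alpha-1)-2/d}.$$

Up to constants, this is the additive form fitted by Hoffmann et al. (2022). The model exponent is the sum of the Zipf exponent $1/\alpha-1$ and the quantization exponent $2/d$.

## 5 Discussions and Related Work

**Scaling Laws from Power-Law Frequencies:** The model and the question studied here are due to Pan et al. (2025). Earlier derivations of scaling laws from Zipf frequencies include Hutter (2021) and Michaud et al. (2023). Zou et al. (2026) obtain the data rate $N^{\alpha-1}$, in our notation, for an additive model of independent patterns. They also formulate a joint law governed by the tightest resource constraint. The rates $\Theta(N^{\alpha-1})$ and $\Theta(C^{1-1/\alpha})$ in Appendix D of Pan et al. concern clusters with disjoint sets of questions. Assumption 3.1 excludes disjoint supports, so those results are consistent with ours.

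**Scaling Laws from Dimension:** Sharma and Kaplan (2022) relate scaling exponents to the dimension of a data manifold. Brill (2024) combines this mechanism with power-law cluster sizes. In that model each cluster is a separate approximation problem, and the slower of two power laws dominates. Here the clusters share one parameter space, and the resulting rate is faster than either mechanism gives alone.

**Mixtures and Transport:** Nguyen (2013, Lemmas 1 and 4) bounds divergences between mixtures by transport costs and estimates the Wasserstein entropy of mixing measures. Under Assumption 3.1 these lemmas yield cumulative redundancy $\widetilde O(N^{d/(d+2)})$. Together with (1), they give the exponent $\min\{\alpha,d/(d+2)\}$, the best we know from earlier work at this level of generality. The exponent $\gamma$ is strictly smaller than both terms. Particular families, such as Gaussian location families, admit much faster rates (see Jia et al., 2023).

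**Universal Coding:** For power-law envelope classes on the integers, the minimax redundancy has order $N^\alpha$ (Boucheron et al., 2009; Acharya et al., 2014). That setting corresponds to observing the cluster labels.

Our proofs use several established ideas. The upper bound is a two-part code in the tradition of Barron and Cover (1991). Coding a tree to avoid logarithmic factors comes from Cohen et al. (2001), and transporting mass along nested partitions appears in Dereich et al. (2013). The lower bound charges for unseen clusters, as Hutter and Pan et al. do, but must also control the overlap between clusters. The passage from redundancy to capacity is a rate–distortion argument of the kind used by Jeon and Van Roy (2024).

## 6 Concluding Remarks

We have determined the worst-case Bayesian redundancy of the Syntax-Knowledge model up to constants that depend only on $(\alpha,\beta)$. Its exponent reflects both the frequencies of the knowledge clusters and the dimension of the space they occupy. Three questions remain.

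1. The lower bounds concern the worst admissible family. This is unavoidable, since a family that does not depend on $\theta$ has zero redundancy. Which properties of a given family determine its own exponent?
2. For one model fixed across all $N$, Corollary 4.2 leaves a logarithmic gap. Can a fixed model have cumulative redundancy of order exactly $N^\gamma$?
3. Our code is not designed to be computationally efficient. Can an efficient sequential predictor achieve the same rate?

## Appendix A: Omitted Proofs

### A.1 Properties of the Pitman–Yor Weights and of the Rate Function

We use two published facts (Pitman, 2006, Chapter 3).

- A size-biased pick $W$ from the weights has law $\mathrm{Beta}(1-\alpha,\beta+\alpha)$. Hence $\mathbb E\sum_ih(p_i)=\mathbb E[h(W)/W]$ for every measurable $h\ge0$.
- Almost surely, all ranked weights are positive and $i^{1/\alpha}p_i$ converges to a finite positive limit.

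**Lemma A.1.** *Let $F(s)=\sum_i\log(1+sp_i)$.*

*(a) We have $\mathbb EF(s)\lesssim s^\alpha$ for all $s>0$.*

*(b) There is $A_0=A_0(\alpha,\beta)\ge1$ such that the event*
$$\mathcal E=\{A_0^{-1}i^{-1/\alpha}\le p_i\le A_0i^{-1/\alpha}\text{ for all }i\ge1\}$$
*has probability at least $1/2$.*

*Proof.* On $(0,1/2]$ the density of $W$ is $\lesssim x^{-\alpha}$. Therefore
$$\mathbb EF(s)\lesssim\int_0^\infty\log(1+sx)\,x^{-1-\alpha}\,dx+\log(1+s)\lesssim s^\alpha .$$
For (b), the supremum of $i^{1/\alpha}p_i$ is almost surely finite and its infimum is almost surely positive. ∎

Next we rewrite $\Psi$. When $\lambda N\ge1$, set
$$n_*=\min\{N,(\lambda N)^{\gamma/\alpha}\},\qquad m_*=n_*^\alpha,\qquad \Lambda=\frac{\lambda N}{n_*m_*^{2/d}}=\frac{\lambda N}{n_*^{\alpha/\gamma}}.\tag{3}$$
All three numbers are at least $1$, and *either $\Lambda=1$ or $n_*=N$*. Since $\alpha/3\le\gamma<1$,
$$\Psi(N)=m_*(1+\gamma\log\Lambda)\asymp m_*\log(e\Lambda).\tag{4}$$

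The function $\Psi$ is continuous. In its three cases, the derivative of $\log\Psi$ with respect to $\log N$ equals $1$, $\gamma$ and $\alpha-(\alpha-\gamma)/(1+\gamma\log\Lambda)$, respectively. Each is at least $\gamma$, so
$$\Psi(tx)\ge t^\gamma\Psi(x)\qquad(t,x\ge1).\tag{5}$$

Finally, write $I_N=\mathbb I(\kappa_{1:N};G)$. Let $\ell_N$ be the infimum of $\mathbb E D(P_G\|\widehat P)$ over all learners with $N$ samples. By the conditional form of (2), $\ell_N=\mathbb I(\kappa_{N+1};G\mid\kappa_{1:N})$, and the posterior predictive distribution attains it. A learner may ignore samples, so $\ell_N$ is nonincreasing. The chain rule gives
$$I_N=\sum_{n=0}^{N-1}\ell_n\ge N\ell_N.\tag{6}$$

### A.2 A Multiscale Code for Mixtures

**The Tree.** Let $T_0=\{0\}$. For $j\ge1$, let $T_j$ be a maximal subset of $\mathbb B_d$ whose pairwise distances exceed $2^{-j}$. Every $T_j$ is a $2^{-j}$-net of the ball. We regard points on different levels as different nodes. The parent of a node of $T_j$ is a nearest node of $T_{j-1}$, which lies within distance $2^{1-j}$. All ties are broken by a fixed ordering.

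The balls of radius $2^{-j-1}$ around the nodes of $T_j$ are disjoint. Comparing volumes shows that
$$|T_j|\le2^{(j+2)d}\quad\text{and every node has at most }5^d\text{ children}.\tag{7}$$

For $j\ge1$ let $w_j=\min\{1,\lambda4^{-j}\}$, and let $b_j$ be the least number in $\{1,4,16,\dots\}$ that is at least $1/w_j$. Then $1\le w_jb_j\le4$, and $b_j$ divides $b_{j+1}$. Stop the tree at a level $J\ge1$ with $b_J>N$.

Send each $\theta\in\mathbb B_d$ to a nearest node $v_J(\theta)\in T_J$, and let $v_j(\theta)$ be the ancestor of that node on level $j$. Summing distances along the path gives
$$\|\theta-v_j(\theta)\|\le2^{-J}+\sum_{i=j+1}^J2^{1-i}\le2^{1-j}.\tag{8}$$
For $v\in T_j$ put $G_v=G(\{\theta:v_j(\theta)=v\})$.

**Lemma A.2.** *There is a code $Q$, depending only on the family, $L$ and $N$, such that for every probability measure $G$ on $\mathbb B_d$,*
$$D(P_G^N\|Q)\le\log2+48\,d\sum_{j=1}^J\sum_{v\in T_j}\log(1+w_jNG_v).$$

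*Proof.* Fix $\theta_1,\dots,\theta_N\in\mathbb B_d$. For $v\in T_j$ let $n_v=\#\{t:v_j(\theta_t)=v\}$, and put
$$S=\sum_{j=1}^J\sum_{v\in T_j}\log(1+w_jn_v).$$
We approximate the multiset $\{\theta_t\}$ by a multiset that has a short description.

*Step 1: rounding the counts.* For $v\in T_j$ with $j\ge1$, set $a_v=\lfloor n_v/b_j\rfloor$ and $\tilde n_v=b_ja_v$. At the root set $\tilde n_v=N$. Define
$$\mu_v=\tilde n_v-\sum_{u\text{ child of }v}\tilde n_u .$$
For a non-root $v\in T_j$, the sum over children is a multiple of $b_j$ and is at most $n_v$. It is therefore at most $\tilde n_v$, so $\mu_v\ge0$. Nonnegativity at the root is immediate. Moreover $\sum_v\mu_v=N$ by telescoping, and $\mu_v=0$ on level $J$. The approximating multiset contains $\mu_v$ copies of each node $v$. It is determined by the array $a=(a_v)$.

*Step 2: the transport cost.* Process the nodes from level $J$ up to the root. When $v$ is reached, exactly $n_v-\sum_u\tilde n_u$ of the indices passing through $v$ are unassigned, where $u$ ranges over its children. This number is at least $\mu_v$. Set $\hat\theta_t=v$ for $\mu_v$ of these indices. In the end every index is assigned.

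For $v\in T_{j-1}$ with $1\le j\le J$, we have $\mu_v\le\sum_u(n_u-\tilde n_u)$. By (8),
$$L\sum_{t=1}^N\|\theta_t-\hat\theta_t\|^2\le16\,d\sum_{j=1}^J\sum_{u\in T_j}\lambda4^{-j}(n_u-\tilde n_u).$$
A summand vanishes if $b_j=1$. Otherwise $\lambda4^{-j}=w_j$ and $n_u-\tilde n_u\le\min\{n_u,b_j\}$, so the summand is at most $\min\{w_jn_u,4\}$. Since $\min\{x,4\}\le\frac52\log(1+x)$ for $x\ge0$,
$$L\sum_t\|\theta_t-\hat\theta_t\|^2\le40\,dS.\tag{9}$$

*Step 3: the description length.* Call $v$ active if $\tilde n_v>0$. By Step 1, the active nodes form a subtree containing the root. Describe it recursively, starting at the root. For each active child $u$ of the current node, write:

- the bit $1$;
- the index of $u$ among the children, in $3d$ bits, which suffice by (7);
- the integer $a_u$ in the Elias gamma code, which takes at most $1+2\log_2a_u$ bits;
- the description of the subtree below $u$.

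End the list of children with the bit $0$. This is a prefix code for $a$.

Each active non-root node $u\in T_j$ costs at most $3d+3+2\log_2a_u$ bits, and $1\le a_u\le w_jn_u$. The root costs one bit. The total length $|a|$ therefore satisfies
$$|a|\log2\le\log2+(3d+5)S\le\log2+8\,dS.\tag{10}$$

*Step 4: the code.* Let $R_{\theta_{1:N}}$ be the average of $P_{\theta_1}\otimes\dots\otimes P_{\theta_N}$ over all $N!$ orderings of its factors. It depends only on the multiset of parameters. Thus $R_{\hat\theta_{1:N}}$ depends only on $a$, and we call it $R_a$.

Let $Q$ be the normalization of $\sum_a2^{-|a|}R_a$, where the sum is over all arrays that can occur. By Kraft's inequality, $Q\ge2^{-|a|}R_a$ for each such $a$. Joint convexity of $D$, Assumption 3.1, (9) and (10) give
$$D(R_{\theta_{1:N}}\|Q)\le|a|\log2+\sum_tD(P_{\theta_t}\|P_{\hat\theta_t})\le\log2+48\,dS.$$

Now draw the $\theta_t$ independently from $G$. Then $\mathbb ER_{\theta_{1:N}}=P_G^N$ and $\mathbb En_v=NG_v$. Convexity of $D$ and concavity of the logarithm complete the proof. ∎

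**Proposition A.3.** *There is a code $Q$, depending only on the family, $L$ and $N$, with the following property. Let $G=\sum_ip_i\delta_{\phi_i}$ be deterministic or random, and suppose that $\mathbb EF(s)\le Bs^\alpha$ for all $s>0$, where $B\ge1$. Then*
$$\mathbb ED(P_G^N\|Q)\le c_\alpha B\,d\,\Psi(N),$$
*where $c_\alpha$ depends only on $\alpha$.*

*Proof.* If $\lambda N\le1$, take $Q=P_0^N$. Convexity gives $D(P_G^N\|Q)\le NL=d\Psi(N)$.

Otherwise take the code of Lemma A.2, and put $S_j=\sum_{v\in T_j}\log(1+w_jNG_v)$. Subadditivity of $x\mapsto\log(1+x)$ gives $\sum_{v\in T_j}\log(1+sG_v)\le F(s)$. Hence, for every $s>0$,
$$\mathbb ES_j\le|T_j|\log^+(w_jN/s)+Bs^\alpha,\tag{11}$$
where $\log^+=\max\{\log,0\}$. Define the real number $j_*$ by $2^{(j_*+2)d}=m_*$. By (3),
$$w_jN=\min\{N,\ 16\Lambda n_*4^{j_*-j}\}.$$
In both cases below we use that $\Lambda=1$ or $n_*=N$.

*Coarse levels.* If $k=j_*-j\ge0$, then $w_jN\le16n_*4^k$, and $|T_j|\le m_*2^{-k}$ by (7). Taking $s=n_*2^{-k}$ in (11) gives
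$$\mathbb ES_j\le m_*\big(2^{-k}\log(16\cdot8^k)+B2^{-\alpha k}\big).$$
The sum over these levels is at most $Bm_*$ times a constant depending on $\alpha$.

*Fine levels.* If $j>j_*$, then $w_jN\le16n_*\min\{1,\Lambda4^{j_*-j}\}$. Taking $s=w_jN$ gives
$$\mathbb ES_j\le16^\alpha Bm_*\min\{1,\Lambda4^{j_*-j}\}^\alpha .$$
The minimum equals $1$ on at most $1+\log_4\Lambda$ of these levels. The later bounds decay geometrically with ratio $4^{-\alpha}$.

Thus $\sum_j\mathbb ES_j$ is at most $Bm_*\log(e\Lambda)$ times a constant depending on $\alpha$. The claim follows from Lemma A.2 and (4). The term $\log2$ is absorbed because $\Psi(N)\ge1$. ∎

### A.3 A Lower Bound for the Knowledge Model

In this subsection $\pi_{\rm knw}$ is uniform on $\mathbb B_d$. For $0<r\le1$, put $\sigma=r/\sqrt d$ and $M=\lceil2/\sigma\rceil$. Let $f_\theta$ be the probability mass function of
$$\lfloor\theta/\sigma+Z\rfloor\bmod M\ \in(\mathbb Z/M\mathbb Z)^d,\qquad Z\sim\mathcal N(0,I_d),$$
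where the operations act coordinatewise. Every $f_\theta$ is strictly positive. Put $\bar f=\int f_\theta\,d\pi_{\rm knw}(\theta)$ and $\tau=\alpha/2$.

**Lemma A.4.** *There is $c_1=c_1(\alpha)>0$ such that, for all $\theta,\theta',y$:*

*(a) $D(f_\theta\|f_{\theta'})\le d\|\theta-\theta'\|^2/(2r^2)$;*

*(b) $\bar f(y)\le r^d$;*

*(c) $\sum_yf_\theta(y)^\tau\le e^{c_1d}$ and $H(f_\theta)\le c_1d$.*

*Proof.* Part (a) is data processing applied to two Gaussians.

For (b), fix $Z$. In each coordinate, the parameter values that produce the required output form a set of period $M\sigma\ge2$, with measure $\sigma$ per period. So the parameters in $[-1,1]^d$ that produce $y$ have volume at most $\sigma^d$. The ball contains a cube of side $2/\sqrt d$. Hence $\bar f(y)\le(\sigma\sqrt d/2)^d\le r^d$.

For (c), Gaussian tails give
$$\sup_{t\in\mathbb R}\sum_{n\in\mathbb Z}\Pr(\lfloor t+Z_1\rfloor=n)^\tau<\infty.$$
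Reduction modulo $M$ cannot increase this sum, because $x^\tau$ is subadditive. Independence of the coordinates gives the first bound. Jensen's inequality gives $H(f_\theta)\le(1-\tau)^{-1}\log\sum_yf_\theta(y)^\tau$, which yields the second after enlarging $c_1$. ∎

Add a blank symbol $\star$. For $0<w\le1$, consider the knowledge family
$$P_\theta=(1-w)\delta_\star+wf_\theta .\tag{12}$$

**Lemma A.5.** *There is $\rho_0=\rho_0(\alpha,\beta)\in(0,1/e]$ with the following property. If $m\ge1$ is an integer, $wN\le m^{1/\alpha}$ and $\rho:=rm^{1/d}\le\rho_0$, then the family (12) satisfies*
$$\ell_N\gtrsim w\,d\,m^{1-1/\alpha}\log(1/\rho).$$

*Proof.* Generate $\kappa_t$ by drawing a cluster label $z_t$ from $p$ and an independent Bernoulli$(w)$ variable $e_t$. Output $\star$ if $e_t=0$, and a sample from $f_{\phi_{z_t}}$ otherwise.

*Step 1: revealing side information.* Let $U$ be the set of $i\in\{m+1,\dots,2m\}$ for which no $t\le N$ has $(z_t,e_t)=(i,1)$. Put $p_U=\sum_{i\in U}p_i$. Let $\mathcal F_0$ be the $\sigma$-field generated by $p$, $z_{1:N}$ and $e_{1:N}$. Let $\mathcal F$ be generated by $\mathcal F_0$, $\kappa_{1:N}$ and $(\phi_i)_{i\notin U}$.

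Given $\mathcal F_0$, all atoms are i.i.d. uniform. The atoms indexed by $U$ play no part in generating $\kappa_{1:N}$, so they remain i.i.d. uniform given $\mathcal F$. Write
$$f_G=\sum_ip_if_{\phi_i},\qquad g=\sum_{i\notin U}p_if_{\phi_i},\qquad q=\mathbb E[f_G\mid\mathcal F]=g+p_U\bar f .$$
The best predictor with access to $\mathcal F$ is $(1-w)\delta_\star+wq$. Therefore
$$\ell_N\ge w\,\mathbb ED(f_G\|q).\tag{13}$$

*Step 2: isolating the unseen clusters.* Work on the event $\mathcal E\in\mathcal F_0$ of Lemma A.1, and put $x=A_0^{-1}(2m)^{-1/\alpha}$. For $i\in U$ we have $p_i\ge x$, and hence $f_G\ge xf_{\phi_i}$. Also $f_G\ge g$, and $\sum_yg\log(g/q)\ge\sum_y(g-q)=-p_U$. Splitting $f_G=g+\sum_{i\in U}p_if_{\phi_i}$ in front of the logarithm gives
$$D(f_G\|q)\ge-p_U+\sum_{i\in U}p_i\sum_yf_{\phi_i}(y)\log\frac{xf_{\phi_i}(y)}{q(y)} .$$
By Lemma A.4(c),
$$\mathbb E[D(f_G\|q)\mid\mathcal F]\ge p_U\Big(-1-c_1d-\sum_y\bar f(y)\log\frac{q(y)}x\Big).\tag{14}$$

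*Step 3: bounding the overlap.* Write $q=\sum_{i\le m}p_if_{\phi_i}+q'$. Then $q'\ge0$ and $\mathbb E[q'\mid\mathcal F_0]=\bar f\sum_{i>m}p_i$. On $\mathcal E$,
$$\sum_{i\le m}(p_i/x)^\tau\lesssim\sum_{i\le m}(m/i)^{1/2}\lesssim m,\qquad\sum_{i>m}p_i/x\lesssim m .$$
Use subadditivity of the $\tau$-th power, Jensen's inequality for the term $q'$, and Lemma A.4(b,c). This gives
$$\begin{aligned}\sum_y\bar f(y)\,\mathbb E\big[(q(y)/x)^\tau\mid\mathcal F_0\big]&\le r^de^{c_1d}\sum_{i\le m}(p_i/x)^\tau+\Big(r^d\sum_{i>m}p_i/x\Big)^\tau\\&\lesssim e^{c_1d}\rho^{\tau d},\end{aligned}$$
because $mr^d=\rho^d\le1$. Jensen's inequality for the logarithm now yields
$$\mathbb E\Big[\sum_y\bar f(y)\log\frac{q(y)}x\Bigm|\mathcal F_0\Big]\le d\log\rho+c_2d$$
for some $c_2=c_2(\alpha,\beta)>0$. Choose $\rho_0=e^{-2(1+c_1+c_2)}$. Since $p_U$ is $\mathcal F_0$-measurable, (14) implies that on $\mathcal E$,
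$$\mathbb E[D(f_G\|q)\mid\mathcal F_0]\ge\tfrac12\,p_U\,d\log(1/\rho).\tag{15}$$

*Step 4: the unseen mass.* Let $m<i\le2m$. The weights are ranked, so $wp_i\le1/2$. On $\mathcal E$ we also have $wNp_i\le A_0$. Thus, on $\mathcal E$,
$$\mathbb E[p_U\mid p]=\sum_{i=m+1}^{2m}p_i(1-wp_i)^N\ge mx\,e^{-2A_0}\gtrsim m^{1-1/\alpha}.$$
Combine this with (13), (15), $\Pr(\mathcal E)\ge1/2$, and the nonnegativity of $D$ outside $\mathcal E$. ∎

**Proposition A.6.** *For all $N,d,L$ there is a knowledge family satisfying Assumption 3.1, with $\log|\mathbb K|\lesssim d\log(1+d+LN)$, such that under the uniform base measure*
$$I_N\ge N\ell_N\gtrsim d\,\Psi(N).$$

*Proof.* We use (12) with $w=\lambda r^2$. By Lemma A.4(a),
$$D(P_\theta\|P_{\theta'})=wD(f_\theta\|f_{\theta'})\le L\|\theta-\theta'\|^2.$$
The inequality $I_N\ge N\ell_N$ is (6). It remains to choose $m$ and $r$.

If $\lambda N\le1$, take $m=1$ and $r=\rho_0$. Then $wN\le1$, and Lemma A.5 gives $\ell_N\gtrsim d\lambda=d\Psi(N)/N$.

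If $\lambda N>1$, take $m=\lceil m_*\rceil\le2m_*$ and $r=\rho_0\Lambda^{-1/2}m^{-1/d}$. By (3),
$$w=\rho_0^2\,\frac{n_*}{N}\Big(\frac{m_*}m\Big)^{2/d}\in\Big[\frac{\rho_0^2n_*}{4N},\ \frac{n_*}N\Big].$$
So $w\le1$ and $wN\le n_*\le m^{1/\alpha}$. Lemma A.5 applies with $\rho=\rho_0\Lambda^{-1/2}$. Together with (4), it gives
$$\ell_N\gtrsim\frac{n_*}N\cdot d\cdot\frac{m_*}{n_*}\log(e\Lambda)\asymp\frac{d\Psi(N)}N .$$

In both cases $r^{-2}\lesssim1+\lambda N$, so $M\lesssim\sqrt{d+LN}$. Since $|\mathbb K|=M^d+1$, the bound on the alphabet follows. ∎

### A.4 Redundancy of the Syntax Model

Write $d'=d_{\rm syn}$ and $L'=L_{\rm syn}$. Let $I_n^{\rm syn}$ be the mutual information between $\theta\sim\pi_{\rm syn}$ and $n$ independent samples from $P^{\rm syn}_\theta$.

**Lemma A.7.** *Every admissible syntax model satisfies $I_n^{\rm syn}\lesssim d'\log(1+nL'/d')$. For every $N$, some admissible syntax model with a uniform prior and a finite alphabet satisfies $I_n^{\rm syn}\gtrsim d'\log(1+nL'/d')$ for all $n\le N$.*

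*Proof.* We may assume $n\ge1$. Put $u=nL'/d'$. If $u\le1$, the code $(P_0^{\rm syn})^n$ in (2) gives $I_n^{\rm syn}\le d'u$. If $u>1$, use the uniform mixture over a $u^{-1/2}$-net of size at most $(3\sqrt u)^{d'}$. This gives $I_n^{\rm syn}\le d'\log(3\sqrt u)+d'$. Both bounds are $\lesssim d'\log(1+u)$.

For the lower bound, first take the family $\mathcal N(\theta,I_{d'}/(2L'))$, which satisfies the required KL inequality. The uniform prior has differential entropy at least $d'\log(2/\sqrt{d'})$. The entropy power inequality states that
$$e^{2h(V+V')/d'}\ge e^{2h(V)/d'}+e^{2h(V')/d'}$$
for independent random vectors $V,V'$ in $\mathbb R^{d'}$ with densities, where $h$ is differential entropy (Cover and Thomas, 2006, Chapter 17). Apply it to $\theta$ and the noise in the sample mean. The mutual information is then at least
$$\frac{d'}2\log\Big(1+\frac{4u}{\pi e}\Big)\gtrsim d'\log(1+u).$$

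Now quantize each observation using increasing finite partitions that generate the Borel $\sigma$-field. The mutual information increases to its unquantized value. Hence one finite partition retains half of the lower bound for all $n\le N$. Quantization preserves the KL inequality by data processing. ∎

### A.5 Proofs of Section 4

We use the following consequence of the Paley–Zygmund inequality. If $V$ is binomial with mean $\mu\ge1$, then
$$\Pr(V\ge\mu/2)\ge\frac{\mu^2}{4(\mu^2+\mu)}\ge\frac18.\tag{16}$$

**Proof of Theorem 4.1.** Let $N_k$ be the number of elements of type $k$ among $\kappa_{1:N}$. The parameter $\phi_{\rm syn}$ is independent of $(G,\kappa_{1:N})$. Given $(\kappa_{1:N},\phi_{\rm syn})$, the syntactic elements are independent of $G$. Given $\kappa_{1:N}$, the parameters and samples of different types are independent. The chain rule therefore gives
$$\mathbb I(X_{1:N};\phi_{\rm data})=I_N+\mathbb I(\xi_{1:N};\phi_{\rm syn}\mid\kappa_{1:N})=I_N+\mathbb E\sum_{k=1}^{n_s}I^{\rm syn}_{N_k}.\tag{17}$$

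For the upper bound, (2), Lemma A.1(a) and Proposition A.3 give $I_N\lesssim d\Psi(N)$. At most $\bar n$ of the counts $N_k$ are nonzero, and they sum to $N$. By Lemma A.7 and concavity, the second term of (17) is $\lesssim\bar nd'\log(1+NL'/(\bar nd'))$.

For the lower bound, take the family of Proposition A.6. Append to each knowledge element an independent uniform label in $\{1,\dots,\bar n\}$, and let this label be its type. This changes neither the KL divergences nor $I_N$, and it adds $\log\bar n$ to $\log|\mathbb K|$. Take the syntax model of Lemma A.7. For $k\le\bar n$, the count $N_k$ is binomial with mean $N/\bar n\ge1$. By (16),
$$\mathbb E\sum_kI^{\rm syn}_{N_k}\gtrsim\bar nd'\log\Big(1+\frac{NL'}{2\bar nd'}\Big)\ge\frac{\bar nd'}2\log\Big(1+\frac{NL'}{\bar nd'}\Big).$$
Both terms of (17) thus have the claimed order in the same model. ∎

**Proof of Corollary 4.2.** The upper bound is the middle case of Theorem 4.1.

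For the lower bound, let $P^{(j)}_\theta$ be the family of Proposition A.6 for sample size $2^j$. Let $(\omega_j)_{j\ge1}$ be the probability vector proportional to $j^{-1/\gamma}$, which exists because $\gamma<1$. Use the uniform base measure and the family
$$P_\theta(j,y)=\omega_jP^{(j)}_\theta(y).$$
Its KL divergences are averages of those of the $P^{(j)}$, so it is admissible.

The first coordinates of the samples are independent of $G$. Condition on them and retain only the samples whose first coordinate is $j$. By (16) and Proposition A.6,
$$I_N\gtrsim d\Psi(2^j)\qquad\text{whenever }2^{j+1}\le N\omega_j .$$
For large $N$, choose the largest such $j$. Then $j\le\log_2N$ and $2^{j+2}>N\omega_{j+1}$, so $2^j=\Omega(N/(\log N)^{1/\gamma})$. This sample size is eventually in the middle case of $\Psi$. Hence $I_N=\Omega(N^\gamma/\log N)$, and (17) finishes the proof. ∎

**Proof of Theorem 4.3.** If $p_i\le Ai^{-1/\alpha}$, then
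$$F(s)\le\int_0^\infty\log(1+sAx^{-1/\alpha})\,dx=(sA)^\alpha\int_0^\infty\log(1+x^{-1/\alpha})\,dx .$$
The last integral is finite for $0<\alpha<1$. Apply Proposition A.3, whose code does not depend on $\alpha$ or $A$. ∎

**Proof of Theorem 4.4.** Continuity of $\Psi$ and (5) show that $N_C$ exists and is unique. By Lemma A.1 and Propositions A.3 and A.6, there are constants $0<c_-\le1\le c_+$, depending only on $(\alpha,\beta)$, with the following property. For each integer $k\ge1$, all admissible models satisfy $I_k\le c_+d\Psi(k)$, and some admissible model satisfies $I_k\ge c_-d\Psi(k)$.

*Upper bound.* Put $t=c_+^{1/\gamma}$. If $n\ge t$, let $\widehat P$ be the posterior predictive distribution based on the first $k=\lfloor n/t\rfloor$ samples. By data processing and (5),
$$\mathbb I(G;\widehat P)\le I_k\le c_+d\Psi(n/t)\le d\Psi(n)\le C .$$
By (6), its test redundancy is $\ell_k\le I_k/k\le2t\,d\Psi(n)/n$. If $n<t$, use the prior predictive distribution. It has capacity zero and test redundancy $I_1\le c_+d\Psi(1)\le c_+t\,d\Psi(n)/n$.

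*Lower bound.* Put $t'=(2c_+/c_-)^{1/\gamma}$ and $k=\lceil t'n\rceil\le2t'n$. Choose a model with $I_k\ge c_-d\Psi(k)$. By (5), $I_k\ge2c_+d\Psi(n)$. Every learner with $N$ samples and capacity at most $C$ satisfies
$$\mathbb I(G;\widehat P)\le\min\{C,I_N\}\le c_+d\Psi(n).$$
Draw $k$ fresh samples $\kappa'_{1:k}$ from $P_G$, independent of $\widehat P$ given $G$. Use the chain rule, and then use $\widehat P^k$ as a code in the conditional form of (2):
$$I_k\le\mathbb I(G;\widehat P)+\mathbb I(\kappa'_{1:k};G\mid\widehat P)\le c_+d\Psi(n)+k\,\mathbb ED(P_G\|\widehat P).$$
It follows that $\mathbb ED(P_G\|\widehat P)\ge c_+d\Psi(n)/k\gtrsim d\Psi(n)/n$.

In the middle case, $d\Psi(n)/n=L(\lambda n)^{\gamma-1}$ and $\lambda N_C=(C/d)^{1/\gamma}$. The second statement follows because $1/\gamma-1=(1/\alpha-1)+2/d$, and the maximum of two positive numbers is within a factor of two of their sum. ∎
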